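# Consensus in Directed Moving Neighborhood Networks over Arbitrary Countable Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finitely many agents that perform independent random walks, with a common transition matrix, on an arbitrary countable weighted digraph. Agents at the same node average their states through random one-way links, under the usual bound on the step size. The links need not be balanced or reciprocal. We prove that, almost surely, consensus is reached from every starting time if and only if the digraph of admissible links is rooted and every two agents meet infinitely often. For rooted links, the expected disagreement is at most a constant times a power of $\max_{i\ne j}\mathbb E\,2^{-N_{ij}}$, where $N_{ij}$ counts the meetings of agents $i$ and $j$ so far. The constants do not depend on the underlying graph. A lower bound of the same form holds if, at each step, all links fail with conditional probability bounded away from zero.

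## 1. Introduction

When agents are mobile, their motion decides who can communicate. The moving neighborhood network of Skufca and Bollt [14], analyzed further in [10], models this by letting the agents walk on a fixed graph and interact when they occupy the same node. Shang [13] introduced a directed version with unreliable links. He proved almost sure consensus under three hypotheses:

- the underlying graph is finite, strongly connected and aperiodic;
- every ordered pair of agents has positive linkage probability;
- every realized communication graph is balanced.

General results on random networks cover part of what lies beyond these hypotheses. On a finite graph, the spanning tree criteria for Markovian switching [9] and for stationary ergodic switching [16] allow unbalanced and missing links. On an infinite graph the positions need not have a stationary law, and these criteria do not apply. There one can condition on the walks and use the theorem of Touri and Nedić [17] on independent chains that are cut-balanced in expectation; see also [5]. For links drawn independently in time, this settles the reciprocal case, in which $i$ may listen to $j$ exactly when $j$ may listen to $i$. Without reciprocity, infinitely many contacts do not in general force consensus [2]. Rates for symmetric gossip among agents whose positions are resampled at every step are given in [12].

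We treat infinite graphs and one-way links together, and we remove all three hypotheses of [13]. Theorem 1 is a necessary and sufficient condition for consensus on every countable digraph. It reduces the question to the infinite collision property studied in [1, 6, 8]. Theorem 2 is quantitative. For rooted links, it bounds the expected disagreement by a power of a quantity that involves only two walkers. The bound is optimal, apart from its constants and exponent, when all links can fail together. The constants are independent of the graph, but their dependence on the number of agents is very poor and we do not optimize it.

The difficulty is that meetings can come in arbitrarily long bursts, and a burst along a one-way link erases the listener's state. The order of the meetings therefore matters. Our main lemma shows that independent copies of any Markov chain that meet often enough also meet in a favorable order, with probability bounded below. The proof uses the classical exchange of paths at a meeting, as in Karlin and McGregor [7], and Ramsey's theorem [11].

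Section 2 describes the model, Section 3 states the lemmas and the theorems, and Section 4 proves them.

## 2. Problem setup

Let $\bar G$ be a digraph on a finite or countably infinite node set, with weights $w_{xy}\ge0$ satisfying $0<d_x:=\sum_y w_{xy}<\infty$. Put $Q=(w_{xy}/d_x)$. There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$. Their initial positions are arbitrary and may be random. Given these positions, their trajectories $Y_1,\dots,Y_n$ are independent Markov chains with transition matrix $Q$. Let $\mathcal Y$ be the $\sigma$-field generated by the trajectories.

All time intervals consist of integers. Two paths $\gamma,\gamma'$ *meet* at $t$ if $\gamma(t)=\gamma'(t)$. We write $N_{\gamma\gamma'}I$ for the number of their meetings in an interval $I$, and $N_{ij}I$ for paths numbered $i$ and $j$.

At time $t$ a random set $E(t)$ of arcs $(i,j)$, $i\ne j$, is present. The arc $(i,j)$ means that $i$ listens to $j$. Given weights $b_{ij}>0$, the states follow the protocol of [13]:
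$$X_i(t+1)=X_i(t)+\varepsilon\sum_{j:(i,j)\in E(t)}b_{ij}\big(X_j(t)-X_i(t)\big).\tag{1}$$
Put $\Delta=\max_i\sum_{j\ne i}b_{ij}$. The following is assumed throughout.

**Assumption 1.** We have $0<\varepsilon<1/\Delta$, and there are numbers $p_{ij}\in[0,1]$ such that
$$\mathbb P\big((i,j)\in E(t)\mid\mathcal Y,E(0),\dots,E(t-1)\big)=p_{ij}\mathbf 1\{Y_i(t)=Y_j(t)\}.$$

The arcs of a single step may depend on one another arbitrarily. Let $H$ be the digraph on $[n]$ with arcs $\{(i,j):p_{ij}>0\}$. It is *rooted* if some vertex can be reached from every vertex along its arcs.

Write (1) as $X(t+1)=F(t)X(t)$. The matrix $F(t)$ is stochastic. Its diagonal entries, and its entries on present arcs, are at least
$$\kappa:=\min\{1-\varepsilon\Delta,\ \varepsilon\min_{i\ne j}b_{ij}\}>0.$$
Let $\Phi(t,s)=F(t-1)\cdots F(s)$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. We measure disagreement by
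$$D(s,t)=\max\{\operatorname{osc}(\Phi(t,s)x):\operatorname{osc}x\le1\}.$$
This is Dobrushin's coefficient. It is submultiplicative over adjacent intervals and satisfies
$$D(s,t)\le1-\min_i\Phi(t,s)_{i1}.\tag{2}$$
We say that *consensus is reached* if $D(s,\infty):=\lim_{t\to\infty}D(s,t)=0$ for every $s$. Since $\max_iX_i(t)$ is nonincreasing and $\min_iX_i(t)$ is nondecreasing, this means that the states converge to a common limit from every starting time and state.

**Remark 1.** If $\varepsilon\Delta<1/2$, every $F(t)$ is invertible, and it suffices to consider $s=0$.

## 3. Preliminaries and main results

A *Markov law* is the law of a Markov chain on a countable set, possibly inhomogeneous in time. For a Markov law $\mu$ put
$$q_\mu I=\mathbb E\,2^{-N_{\gamma\gamma'}I},$$
where $\gamma,\gamma'$ are independent samples of $\mu$. The first three lemmas concern such quantities.

**Lemma 1.** *Three independent Markov chains on a finite interval $I$, with the same transition kernels and arbitrary initial laws, satisfy*
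$$\mathbb E\,2^{-N_{23}I}\le\mathbb E\,2^{-N_{12}I}+\mathbb E\,2^{-N_{13}I}.$$

**Lemma 2.** *For every Markov law $\mu$ and $0\le s\le t$,*
$$q_\mu[0,s)\,q_\mu[s,t)\le24\,q_\mu[0,t).$$

For $A\subset[n]$ put $N_AI=\sum_{i\in A,\,j\notin A}N_{ij}I$.

**Lemma 3.** *There is $k_n>0$, depending only on $n$, such that the walks of the agents satisfy, for every $t$,*
$$\sum_{A:\,1\in A,\ 2\notin A}\mathbb E\,2^{-N_A[0,t)}\ge k_n\big(\mathbb E\,2^{-N_{12}[0,t)}\big)^{2^{n-2}}.$$

We next describe the favorable order of meetings. Fix a *parent map* $\pi$, with $1\le\pi(k)<k$ for $2\le k\le n$. We say that $n$ numbered paths form an *$L$-relay* on a finite interval $I$ if there are times $t_2<\dots<t_n$ in $I$ such that, for each $k\ge2$,
$$\text{paths }k\text{ and }\pi(k)\text{ meet at }t_k,\qquad\sum_{j<k}N_{jk}[\min I,t_k)\le L.$$

**Lemma 4.** *There are positive integers $R,L$ and a number $\alpha\in(0,1)$, depending only on $n$, with the following property. Let $\mu$ be a Markov law on a finite interval $I$, and suppose that two independent samples meet at least $R$ times with probability at least $1/2$. Then, for every parent map, $n$ independent samples form an $L$-relay on $I$ with probability at least $\alpha$.*

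Our main results are the following.

**Theorem 1.** *Under Assumption 1, for every $\bar G$ and all initial positions, the following hold almost surely.*

*(a) The relation "$i=j$, or $i$ and $j$ meet infinitely often" is an equivalence relation.*

*(b) Consensus is reached if and only if $H$ is rooted and every two agents meet infinitely often.*

**Theorem 2.** *Let Assumption 1 hold, and put $q(t)=\max_{i\ne j}\mathbb E\,2^{-N_{ij}[0,t)}$.*

*(a) If $H$ is rooted, there are $c,C>0$, depending only on $n,\varepsilon,(b_{ij}),(p_{ij})$, such that for every $\bar G$, all initial positions and all $t$,*
$$\mathbb E\,D(0,t)\le C\,q(t)^c.$$

*(b) Suppose that $\mathbb P(E(t)=\emptyset\mid\mathcal Y,E(0),\dots,E(t-1))\ge\theta>0$ for all $t$. Then there are $c',C'>0$, depending only on $n$ and $\theta$, such that for all $t$,*
$$\mathbb E\,D(0,t)\ge c'\,q(t)^{C'}.$$

The hypothesis of (b) holds if the arcs are drawn independently and all $p_{ij}<1$. It cannot simply be dropped: on a single node, with $p_{ij}=1$ and $\varepsilon b_{ij}=1/n$, one step gives exact agreement.

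## 4. Proofs

We use two devices repeatedly.

*Exchange.* Consider independent Markov chains with the same kernels. Suppose that at a stopping time two of them, chosen from the history up to that time, are in the same state. By the strong Markov property, exchanging their futures preserves the joint law. In particular, for fixed $i,j,\ell$, the law is preserved by exchanging paths $i$ and $j$ at their $\ell$th meeting, doing nothing if there is no such meeting.

*Marking.* Append to the state of each chain a fair bit, drawn independently at every time. The marked chains are again Markov chains with common kernels. Given the original paths, marked chains $i$ and $j$ fail to meet in $I$ with probability $2^{-N_{ij}I}$.

**Proof of Lemma 1.** Mark the chains. At the first time chain 1 meets chain 2 or 3, exchange it with the chain it meets, choosing 2 in a tie. If chain 1 met both others before this operation, then chains 2 and 3 meet after it. Hence
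$$\mathbb P(2\text{ misses }3)\le\mathbb P(1\text{ misses }2)+\mathbb P(1\text{ misses }3)$$
for the marked chains, which is the claim. $\square$

**Proof of Lemma 2.** We may assume $0<s<t$. For independent samples $\gamma,\gamma'$, let $f(x,y)$ and $g(x,y)$ be the conditional expectations of $2^{-N_{\gamma\gamma'}[0,s)}$ and $2^{-N_{\gamma\gamma'}[s,t)}$ given $\gamma(s)=x$, $\gamma'(s)=y$. Both functions are symmetric and satisfy the triangle inequality by Lemma 1. For $f$ we apply that lemma to the time-reversed chain, whose kernels do not depend on the position at time $s$.

Let $x_1,\dots,x_4$ be independent copies of $\gamma(s)$, and write $f_{ij}=f(x_i,x_j)$ and $g_{ij}=g(x_i,x_j)$. The Markov property gives $q_\mu[0,t)=\mathbb Ef_{12}g_{12}$. On the other hand,
$$q_\mu[0,s)\,q_\mu[s,t)=\mathbb Ef_{12}g_{34}\le\mathbb Ef_{12}(g_{13}+g_{14})=2\,\mathbb Ef_{12}g_{13}.$$
At least two of the pairs $12,13,23$ have $f_{ij}\ge f_{12}/2$, and at least two have $g_{ij}\ge g_{13}/2$. Some pair has both properties, so
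$$f_{12}g_{13}\le4(f_{12}g_{12}+f_{13}g_{13}+f_{23}g_{23}).$$
Taking expectations finishes the proof. $\square$

**Proof of Lemma 3.** We first show, for chains with any common kernels and with meetings counted in any finite interval, that
$$\sum_{A:\,1\in A,\ 2\notin A}\mathbb P(N_A=0)\ge a_n\,\mathbb P(N_{12}=0)^{2^{n-2}},\tag{3}$$
where $a_2=1$ and $a_n=2^{-n}a_{n-1}^2$. We then adapt the argument to the weights $2^{-N}$. By Jensen's inequality it suffices, in both cases, to treat deterministic initial states.

The case $n=2$ of (3) is trivial. For $n\ge3$, let $\sigma$ be the first time at which any two chains meet. Condition on the history up to $\sigma$, or on the whole interval if there is no meeting. Let $u$ be the conditional probability that $N_{12}=0$. We claim that the conditional version of the left side of (3) is at least $a_nu^{2^{n-2}}$. This is clear if there is no meeting, or if 1 and 2 meet at $\sigma$.

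Otherwise some chain $j\ge3$ meets a chain $i$ at $\sigma$. Consider a cut of $[n]\setminus\{j\}$ separating 1 from 2, and let $v$ be the conditional probability that no meeting crosses it. Extend the cut by putting $j$ on the side of $i$. The futures of $i$ and $j$ are independent and identically distributed. Conditioning on the other futures and applying Jensen's inequality, we see that no meeting crosses the extended cut with probability at least $v^2$. Now $\sum v^2\ge2^{-n}(\sum v)^2$, and the induction hypothesis from time $\sigma$ proves the claim. Taking expectations and using Jensen's inequality gives (3).

For the weighted statement, attach an independent fair coin to each unordered pair of agents and each time. Count a meeting of that pair only when its coin shows heads. Given the walks, the probability of no counted meeting across $A$ is $2^{-N_A}$, and the probability of no counted meeting of 1 and 2 is $2^{-N_{12}}$.

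Repeat the induction with $\sigma$ the time of the first counted meeting. Choose a pair with a counted meeting at $\sigma$ by a fixed rule, giving priority to $\{1,2\}$. Condition on the walks up to $\sigma$, on $\sigma$, and on the chosen pair, but not on the coins that this rule has left unexamined. If the chosen pair is $\{1,2\}$, then $u=0$. Otherwise write it as $\{i,j\}$ with $j\ge3$. With conditional probability at least $2^{-n^2}$, no other meeting is counted at $\sigma$, and this event is independent of the future. The squaring argument above applies to the weights on $(\sigma,t)$: given the other futures, the weights contributed by $i$ and $j$ are independent and identically distributed. Here $u$ is the conditional expectation of $2^{-N_{12}(\sigma,t)}$. The induction therefore proves the lemma with $k_2=1$ and $k_n=2^{-n^2-n}k_{n-1}^2$. $\square$

**Proof of Lemma 4.** Take $I=[0,T]$. In Steps 1 and 2, $T$ and the Markov law $\mu$ are arbitrary.

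*Step 1: two paths meet often while a third stays apart.* Let $r\ge1$, and suppose that two independent samples of $\mu$ meet at least $2r+1$ times with probability at least $\delta>0$. Take independent samples $\gamma,\gamma',\zeta,\zeta',\beta$. Let $S$ be the time of the $r$th meeting of $\zeta$ and $\zeta'$, or $\infty$ if there is none. Let $\mathcal A$ be the event that

- $S<T$ and $N_{\gamma\gamma'}[0,S]\ge r$;
- each of $\gamma,\gamma'$ meets $\beta$ at most $6r$ times in $[0,S]$ and at least once in $(S,T]$.

We claim that
$$\mathbb P(\mathcal A)\ge2^{-37}\delta^{1024}.\tag{4}$$

Take 64 independent samples, divided into two sides of 32. By two applications of Jensen's inequality, with probability at least $\delta^{1024}$ every two paths on opposite sides meet at least $2r+1$ times. We work on this event.

Call any two of the 64 paths *partners at time $t$* if they meet at least $2r$ times in $[0,t]$. Let $t$ be the first time at which some path $v$ has at least seven partners. Four of these, $u_1,\dots,u_4$, lie on one side. At time $t-1$ every path has at most six partners. Since $5\cdot6+1<32$, the side opposite to the $u_i$ contains a path $\beta\ne v$ that at time $t-1$ is a partner of none of $v,u_1,\dots,u_4$. Thus $\beta$ meets each of these five paths at most $2r$ times in $[0,t]$. It follows that $\beta$ meets every $u_i$ in $(t,T]$.

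Let $s_i<e_i\le t$ be the times of the $r$th and $2r$th meetings of $v$ and $u_i$. Number the $u_i$ so that
$$s_1\le s_2\le\min(s_3,s_4),\qquad e_3\le e_4.$$
Exchange $v$ and $u_4$ at their $2r$th meeting. Then exchange the new $v$ and $u_2$ at their $r$th meeting, which is still at time $s_2$ because $s_2<e_4$. The resulting family contains $u_1$, $u_3$ and the two paths

- $v'$, which follows $v$ until $s_2$ and $u_2$ afterwards;
- $u'$, which follows $u_2$ until $s_2$, then $v$ until $e_4$, and $u_4$ afterwards.

The pair $(u_1,v')$ meets at least $r$ times in $[0,s_1]$. The pair $(u_3,u')$ meets at least $r$ times in $[s_3,e_3]\subset[s_2,e_4]$. Each of these four paths meets $\beta$ at most $6r$ times in $[0,t]$ and at least once in $(t,T]$. Name the two pairs $(\gamma,\gamma')$ and $(\zeta,\zeta')$, so that the $r$th meeting of the first is no later than that of the second. Then $S\le t$ and $\mathcal A$ holds.

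The construction is specified by six distinct indices and an order of the two pairs, so there are at most $2\cdot64^6=2^{37}$ specifications. For each fixed specification, the five resulting paths are independent samples of $\mu$. The union bound gives (4).

*Step 2: nested meetings.* A *nest* for paths $g_1,\dots,g_m$ on $[0,T]$ is a sequence $0\le T_1<\dots<T_m=T$ such that $g_j$ and $g_k$ meet in $(T_{k-1},T_k]$ whenever $j<k$. Its *cost* is
$$\sum_{1\le j<k\le m}N_{jk}[0,T_{k-1}].$$
Let $K_m$ be the least cost of a nest, or $\infty$ if there is none. We show that if two independent samples of $\mu$ meet at least $2^m-1$ times with probability at least $\delta>0$, then $m$ independent samples satisfy
$$\mathbb E\,2^{-K_m}\ge c_m(\delta)>0,\tag{5}$$
where $c_m(\delta)$ depends only on $m$ and $\delta$.

We have $K_1=0$. For $m\ge2$, apply Step 1 with $r=2^{m-1}-1$, and condition on $(\zeta,\zeta',\beta)$. This fixes $S$. If $S<T$, put
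$$w(\gamma)=2^{-N_{\gamma\beta}[0,S]}\,\mathbf 1\{N_{\gamma\beta}(S,T]\ge1\},$$
$$\psi=\iint w(\gamma)w(\gamma')\mathbf 1\{N_{\gamma\gamma'}[0,S]\ge r\}\,d\mu(\gamma)\,d\mu(\gamma').$$
Otherwise put $\psi=0$. By (4),
$$\mathbb E\psi\ge2^{-12r-37}\delta^{1024}=:2\delta'.$$
As $\psi\le1$, the event $\{\psi\ge\delta'\}$ has probability at least $\delta'$. On this event $z=\int w\,d\mu$ satisfies $\delta'\le z^2\le z\le1$.

Let $\nu$ be the law on $[0,S]$ induced by the probability measure $w\,d\mu/z$. Its density with respect to the restriction of $\mu$ is
$$z^{-1}\varphi(\gamma(S))\prod_{t\le S}2^{-\mathbf 1\{\gamma(t)=\beta(t)\}},$$
where $\varphi(x)$ is the $\mu$-probability of meeting $\beta$ in $(S,T]$ given position $x$ at time $S$. The $\nu$-probability of a path is thus a product of factors involving only consecutive positions, so $\nu$ is a Markov law. Two independent samples of $\nu$ meet at least $r$ times with probability $\psi/z^2\ge\delta'$. Hence the induction hypothesis applies to $\nu$.

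Take $g_m=\beta$, and let $g_1,\dots,g_{m-1}$ be fresh independent samples of $\mu$. Appending $T_m=T$ to a nest on $[0,S]$ shows that
$$2^{-K_m}\ge2^{-K_{m-1}}\prod_{j<m}w(g_j),$$
where $K_{m-1}$ is computed on $[0,S]$. On $\{\psi\ge\delta'\}$ the conditional expectation of the right side is at least $z^{m-1}c_{m-1}(\delta')$. This proves (5) with $c_m(\delta)=(\delta')^mc_{m-1}(\delta')$.

*Step 3: from a nest to a relay.* By Ramsey's theorem, choose $m$ so that every two-coloring of the triples of $[m]$ has a monochromatic set of size $\binom{n+1}2$. Put $R=2^m-1$, and choose $L\ge1$ with $2^{-L}\le c_m(1/2)/2$. Under the hypothesis of the lemma, (5) gives
$$\mathbb P(K_m\le L)\ge c_m(1/2)/2.\tag{6}$$

On this event fix a nest of cost at most $L$. For $j<k$, let $\tau_{jk}$ be the first meeting of $g_j$ and $g_k$ in $(T_{k-1},T_k]$. Color the triple $i<j<k$ red if $\tau_{ik}\le\tau_{jk}$, and blue otherwise. Select a monochromatic set of $\binom{n+1}2$ indices.

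We build paths for $n$ agents, using each selected index once and in increasing order. There are two operations on the next unused index $k$.

- To *introduce* an agent, let it follow $g_k$ from time 0.
- To *move* an agent that currently follows $g_j$, exchange its path with $g_k$ at time $\tau_{jk}$. The agent then follows $g_k$, and the other path produced by the exchange is not used again.

Just before index $k$ is used, the agents' paths consist of pieces of the $g_j$ with $j<k$, and no $g_j$ is used by two agents. So these paths together meet $g_k$ at most $L$ times in $[0,T_{k-1}]$. In particular, each move is an exchange at the $\ell$th meeting of two paths, for some $\ell\le L+1$.

First introduce agent 1. When agents $1,\dots,a$ have been introduced and $a<n$, move each of them once. Move $\pi(a+1)$ first if the color is red, and last if it is blue. Then introduce agent $a+1$, say on $g_k$. Altogether this uses $n+\binom n2=\binom{n+1}2$ indices.

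When agent $a+1$ is introduced, its parent follows some $g_j$. Among the indices currently followed by agents $1,\dots,a$, the index $j$ is the smallest in the red case and the largest in the blue case. In both cases none of these agents meets $g_k$ in $(T_{k-1},\tau_{jk})$. Later moves change nothing up to time $T_k$. The final paths therefore form an $L$-relay, with $t_{a+1}=\tau_{jk}$.

The construction consists of $\binom n2$ exchanges and an ordered choice of $n$ distinct coordinates. It has at most
$$M=\big(m^2(L+1)\big)^{\binom n2}m^n$$
specifications, and each fixed specification produces $n$ independent samples of $\mu$. By (6) and the union bound, the lemma holds with $\alpha=c_m(1/2)/(2M)$. $\square$

**Proof of Theorem 2.** (a) Since $H$ is rooted, we can number the agents and choose a parent map so that $p:=\min_{k\ge2}p_{k\pi(k)}>0$. Take $R,L,\alpha$ from Lemma 4. Let $J[s,t)$ be the largest number of disjoint subintervals of $[s,t)$ on each of which $Y_1,\dots,Y_n$ form an $L$-relay. This quantity is superadditive over adjacent intervals.

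*Step 1: relays contract.* Consider a relay on $[s,s')$, and suppose that $(k,\pi(k))\in E(t_k)$ for all $k\ge2$. For $s\le u\le s'$ put
$$A(u)=\{1\}\cup\{k\ge2:t_k<u\},\qquad y(u)=\min_{i\in A(u)}\Phi(u,s)_{i1}.$$
Then $y(s)=1$, and $y(u+1)\ge\kappa y(u)$ at every step. Moreover, $y(u+1)\ge y(u)$ unless some $j\in A(u)$ meets some $k\notin A(u)$ at time $u$. Such a meeting has $j<k$ and $u\le t_k$, so there are at most $(n-1)(L+1)$ exceptional times. By (2),
$$D(s,s')\le1-\kappa^{(n-1)(L+1)}.$$

Given $\mathcal Y$ and all arcs before time $s$, the required arcs are present with probability at least $p^{n-1}$, because the times $t_k$ are distinct. Successive conditioning and submultiplicativity give
$$\mathbb E[D(s,t)\mid\mathcal Y]\le\rho^{J[s,t)},\qquad\rho:=1-p^{n-1}\kappa^{(n-1)(L+1)}\in(0,1).\tag{7}$$

*Step 2: relays from arbitrary positions.* Fix initial positions $\mathbf x=(x_1,\dots,x_n)$. Let $\mu$ be the law of the walk started at $x_i$, with $i$ uniform in $[n]$. Let $h_t(x,y)$ be the expectation of $2^{-N_{12}[0,t)}$ for two independent walks started at $x$ and $y$, and put
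$$U_t(\mathbf x)=\sum_{i\ne j}h_t(x_i,x_j).$$
Lemma 1 gives $h_t(x,x)\le2h_t(x,y)$, and hence
$$n^2q_\mu[0,t)=\sum_{i,j}h_t(x_i,x_j)\le3U_t(\mathbf x).\tag{8}$$
Note also that $q_\mu[0,t)$ equals 1 at $t=0$ and falls by a factor of at most 2 per step.

Put $\eta_1=\alpha/(2n)$ and $\eta=2^{-R}\eta_1/48$. We claim that
$$q_\mu[0,s)\le\eta\quad\Longrightarrow\quad\mathbb E_{\mathbf x}\rho^{J[0,s)}\le\lambda:=1-\tfrac\alpha2(1-\rho).\tag{9}$$
Let $s_1\le s$ be the first time with $q_\mu[0,s_1)\le\eta_1$. Then $q_\mu[0,s_1)>\eta_1/2$, so Lemma 2 gives $q_\mu[s_1,s)\le2^{-R}$. By Markov's inequality, two independent samples of $\mu$ meet at least $R$ times in $[s_1,s)$ with probability at least $1/2$. By Lemma 4, $n$ independent samples form a relay there with probability at least $\alpha$.

Now couple a walk from $x_i$ with a sample of $\mu$, by running them independently until they meet and together afterwards. This shows that their laws on $[s_1,s)$ are at total variation distance at most $n^{-1}\sum_jh_{s_1}(x_i,x_j)$. These bounds sum over $i$ to $nq_\mu[0,s_1)\le\alpha/2$. The actual agents therefore form a relay on $[s_1,s)$ with probability at least $\alpha/2$, which proves (9).

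*Step 3: iteration.* Choose $c\in(0,1)$ so small that $\lambda^{1-c}(144/\eta)^c\le1$. We prove by induction on $t$ that, for all $\mathbf x$,
$$\mathbb E_{\mathbf x}\rho^{J[0,t)}\le\big(U_t(\mathbf x)/\eta\big)^c.\tag{10}$$
This is trivial if $U_t(\mathbf x)\ge\eta$, which includes the case $t=0$. Otherwise (8) gives $q_\mu[0,t)<\eta$. Let $s\in[1,t]$ be the first time with $q_\mu[0,s)\le\eta$, so that $q_\mu[0,s)>\eta/2$. Write $Y(s)=(Y_1(s),\dots,Y_n(s))$. By Lemma 2 and (8),
$$\mathbb E_{\mathbf x}U_{t-s}(Y(s))\le n^2q_\mu[s,t)\le\frac{144}{\eta}U_t(\mathbf x).$$
Superadditivity, the Markov property and the induction hypothesis give the first inequality below. Hölder's inequality and (9) give the second.
$$\begin{aligned}
\mathbb E_{\mathbf x}\rho^{J[0,t)}
&\le\mathbb E_{\mathbf x}\Big[\rho^{J[0,s)}\big(U_{t-s}(Y(s))/\eta\big)^c\Big]\\
&\le\lambda^{1-c}\big(\mathbb E_{\mathbf x}U_{t-s}(Y(s))/\eta\big)^c\\
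&\le\lambda^{1-c}(144/\eta)^c\big(U_t(\mathbf x)/\eta\big)^c.
\end{aligned}$$
This proves (10). Combining (7) and (10), and applying Jensen's inequality to the initial positions, we obtain
$$\mathbb ED(0,t)\le\big(n^2q(t)/\eta\big)^c.$$

(b) We may assume that $\theta\le1/2$ and that the pair $(1,2)$ attains $q(t)$. By Lemma 3, some set $A$ containing 1 but not 2 satisfies
$$\mathbb E\,2^{-N_A[0,t)}\ge2^{-n}k_n\,q(t)^{2^{n-2}}.$$
Given $\mathcal Y$, with probability at least $\theta^{N_A[0,t)}$ no arc is present at any time in $[0,t)$ at which a meeting crosses this cut. In that case $\Phi(t,0)$ fixes the indicator vector of $A$, so $D(0,t)=1$. By Jensen's inequality,
$$\mathbb ED(0,t)\ge\mathbb E\,\theta^{N_A[0,t)}\ge\big(2^{-n}k_n\,q(t)^{2^{n-2}}\big)^{\log_2(1/\theta)}.\qquad\square$$

**Proof of Theorem 1.** Let $\mathcal F_s$ be generated by the walks up to time $s$. Let $h_\infty$ and $U_\infty$ be the decreasing limits of $h_t$ and $U_t$. For $i\ne j$, let $\chi_{ij}$ be the indicator that $i$ and $j$ meet only finitely often. Then $2^{-N_{ij}[s,\infty)}\to\chi_{ij}$ as $s\to\infty$.

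We use the following form of Lévy's theorem [4]: if uniformly bounded variables $Z_s$ converge almost surely to $Z$, then $\mathbb E[Z_s\mid\mathcal F_s]\to\mathbb E[Z\mid\mathcal Y]$ almost surely. It gives
$$h_\infty(Y_i(s),Y_j(s))=\mathbb E\big[2^{-N_{ij}[s,\infty)}\mid\mathcal F_s\big]\longrightarrow\chi_{ij}\quad\text{a.s.}\tag{11}$$
By Lemma 1, $\chi_{ik}\le\chi_{ij}+\chi_{jk}$ for distinct $i,j,k$. This proves (a).

Suppose that $H$ is rooted, and fix $r$. For $s\ge r$ we have $D(r,\infty)\le D(s,\infty)$. By (7), (10) and the Markov property of the walks,
$$\mathbb E[D(r,\infty)\mid\mathcal F_s]\le\big(U_\infty(Y(s))/\eta\big)^c.$$
Letting $s\to\infty$ and using (11), we get
$$\mathbb E[D(r,\infty)\mid\mathcal Y]\le\Big(\eta^{-1}\sum_{i\ne j}\chi_{ij}\Big)^c.$$
Hence consensus is reached almost surely on the event that every two agents meet infinitely often.

Conversely, suppose that $H$ is not rooted. Then it has two distinct strongly connected components that no arc leaves. If their agents start with the values 0 and 1 respectively, they keep those values forever.

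Finally, suppose that some pair meets only finitely often. By (a) there is a proper equivalence class $A$, and after some time $s$ no meeting crosses the cut defined by $A$. The indicator vector of $A$ is then fixed by every $\Phi(t,s)$, so $D(s,\infty)=1$. $\square$

**Remark 2.** Suppose that two walks from any two nodes meet in $[0,\tau)$ with probability at least $1/2$. Then $q(t)\le(3/4)^{\lfloor t/\tau\rfloor}$, so for rooted $H$,
$$\mathbb ED(0,t)\le C(3/4)^{c\lfloor t/\tau\rfloor}.$$
Such a $\tau$ exists when $\bar G$ is finite, strongly connected and aperiodic. This recovers Theorem 1 of [13] without balance, with a rate that depends on the graph only through $\tau$.

**Remark 3.** Let $H$ be rooted, and let the agents perform simple random walks on $\mathbb Z^d$ from a common node. The gaps between successive meetings of a pair are independent copies of a variable $\xi$, and for $t\ge1$,
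$$\tfrac12\mathbb P(\xi\ge t)\le q(t)\le\sum_{k\ge1}k2^{-k}\,\mathbb P(\xi\ge t/k).$$
The classical return time estimates [15] give $q(t)\asymp t^{-1/2}$ for $d=1$ and $q(t)\asymp1/\log t$ for $d=2$. Consensus is reached almost surely for $d\le2$ and fails almost surely for $d\ge3$. Under the additional hypothesis of Theorem 2(b),
$$\mathbb ED(0,t)=t^{-\Theta(1)}\ \text{ on }\mathbb Z,\qquad\mathbb ED(0,t)=(\log t)^{-\Theta(1)}\ \text{ on }\mathbb Z^2.$$
For walks from a common node, Theorem 1 also gives consensus on recurrent reversible random rooted graphs, by [6]. It rules out consensus on the recurrent comb of [8].

**Remark 4.** Theorem 1 fails if the agents may have different transition matrices. The example is of the standard kind in [2, 3]. Take $n=3$, with $p_{12}=p_{23}=p_{31}=1$ and all other $p_{ij}=0$. Divide time into phases in which only one pair meets, in the cyclic order $\{2,3\},\{3,1\},\{1,2\}$. Three deterministic walks on $\{0,1,\dots\}\times\{0,1\}$ realize this schedule: at time $t$ the active pair is at $(t,0)$ and the third agent is at $(t,1)$.

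If each listener copied exactly, the state would run through $(0,0,1),(0,1,1),(0,1,0),(1,1,0),\dots$ and never become constant. A phase of length $\ell$ adds an error of at most $(1-\kappa)^\ell$ in the maximum norm. Choose the lengths so that these errors sum to less than $1/4$. Then $\operatorname{osc}X(t)\ge1/2$ forever, although $H$ is strongly connected and every pair meets infinitely often.
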